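# A Short Proof of the Boyen–Koller Interaction Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic system with many variables can be tracked by keeping separate beliefs about its parts. Boyen and Koller (1999) bounded the error of this factorization when the parts interact weakly, through slowly changing variables, or only occasionally. Their argument emulates the transition model by an auxiliary network with additional random variables. In this paper, we prove their final theorem, which covers all three cases, without any such construction. The proof splits the probability of a single event into three terms and applies the resulting information inequality twice. It is self-contained, and it lowers the constant in the theorem from 3 to 1, which is best possible.

## Introduction

Suppose that we wish to follow two vehicles while storing only one distribution for each. Every time step creates some dependence between them, and our representation discards it. To justify doing so, we must know how much dependence one step can create, and how fast older dependence fades.

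Boyen and Koller (1998) introduced a monitoring algorithm of this kind. In (Boyen & Koller 1999), hereafter BK99, they address both questions. Their analysis culminates in their Theorem 9, which combines their bounds for weak, conditional and sparse interaction. The difficulty lies in their Lemma 4, whose sketched proof introduces erasable copies of the parent variables, controlled by four-valued random switches. One must then construct tables under which the enlarged network emulates the original, and bound the mutual information in it. Both tasks are deferred to a longer version. Applying the lemma takes a further construction, with a mediator variable. This is the only earlier proof we know of; Boyen's thesis (2002) treats the same subject, but we have not been able to consult its full text.

Our proof draws on the theory of strong data processing. A stochastic matrix contracts relative entropy at least as much as its worst-case contraction of total variation (Cohen *et al.* 1993; see also Boyen & Koller 1998). A standard way to show this is to write relative entropy as an integral of "hockey-stick" divergences (Cohen, Kemperman, & Zbăganu 1998; Sason & Verdú 2016; Hirche & Tomamichel 2024), and we borrow that technique. The closest inequality to ours is the step that Polyanskiy and Wu (2017, proof of Theorem 5) distill from Evans and Schulman (1999). It controls the information that enters through a weak parent, but does not use the forgetting of the other parent. Pfeffer (2006) studies a related idea, the decomposition of a whole conditional table into separable terms and a remainder.

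What we add is that both effects can be captured at once by decomposing one event at a time, which only requires taking two minima. Applying the resulting inequality once to each subsystem gives a linear recurrence for their mutual information. The theorem follows by unrolling it. We use no result of BK99, and assume only the basic properties of entropy and mutual information (Cover & Thomas 1991).

## Approximate inference in DBNs

We first recall the framework of BK99. A *dynamic Bayesian network* (DBN) specifies the distribution of the next state given the current one. All variables have finite domains, and primes denote next values. We write $D$, $H$ and $I$ for relative entropy, entropy and mutual information, with natural logarithms.

**Definition 1** A *cluster forest* $\mathcal F$ is a forest whose nodes $F_1,\dots,F_m$ are sets of state variables, such that the clusters containing any given variable form a nonempty connected subgraph. The *projection* of a distribution $\varphi$ on $\mathcal F$ is
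$$\psi=\prod_k\varphi[F_k]\Big/\prod_{\text{edges }(k,l)}\varphi[F_k\cap F_l],$$
and the *projection error* is $D[\varphi\|\psi]$.

At each step, the algorithm propagates its belief state, projects the result, and conditions on the new evidence. The projection error is to be bounded in terms of the following parameters.

**Definition 2** The *mixing rate* $\gamma[V\to Y']$ is the minimum of $\sum_y\min(P[y\mid s],P[y\mid\tilde s])$ over current states $s,\tilde s$ that agree outside $V$.

Two distributions satisfy $\sum_y\min(p(y),q(y))=1-\max_S|p(S)-q(S)|$. Hence $1-\gamma[V\to Y']$ is the most that a change in $V$ alone can alter the probability of an event about $Y'$. We use mixing rates only in this form.

## Measuring interaction

**Definition 3** A *cluster hierarchy* is a binary tree with the clusters as leaves, in which at most one edge of $\mathcal F$ joins any two sibling subtrees. The *group* $G_i$ of a node is the union of the clusters below it. For siblings, let $M_{ij}=G_i\cap G_j$.

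The next identity is Theorem 3 of BK99. Our main proof does not depend on it, but it explains which quantity needs bounding.

**Theorem 1** *The projection error of $\varphi$ equals $\sum I[G_i;G_j\mid M_{ij}]$, summed over sibling pairs and computed under $\varphi$.*

**Proof** If two clusters below a node are joined by a path in $\mathcal F$, the whole path lies below that node. This holds at the root, and passes to each child because leaving and returning would take two edges between siblings. So $M_{ij}$ is $F_k\cap F_l$ if an edge $(k,l)$ joins the two siblings, and is empty if no edge does. Each edge arises from exactly one pair. The terms $H[G_i]+H[G_j]-H[G_i\cup G_j]-H[M_{ij}]$ therefore telescope to
$$\sum_kH[F_k]-\sum_{(k,l)}H[F_k\cap F_l]-H[F_1\cup\dots\cup F_m]=D[\varphi\|\psi].\qquad∎$$

Now fix two siblings and write
$$M=M_{ij},\qquad A=G_i\setminus M,\qquad B=G_j\setminus M,$$
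so that $I[G_i;G_j\mid M]=I[A;B\mid M]$. Let $C$ denote the remaining variables. The siblings are *decoupled* in a belief state if $A$ and $B$ are independent given $M$, as they are when the belief state factors over $\mathcal F$. The rates of BK99 are
$$\gamma_{ii}=\gamma[A\to A'],\quad\gamma_{jj}=\gamma[B\to B'],\quad\gamma_{ij}=\gamma[A\to B'],\quad\gamma_{ji}=\gamma[B\to A'].$$

The proofs in BK99 work with a transition in which $A'$ and $B'$ are drawn independently given the current value of $G_i\cup G_j$. We assume less, namely
$$P[A',B'\mid A,B,M,C]=P[A'\mid A,B,M,C]\cdot P[B'\mid A,B,M,C].\tag{1}$$
The evolution of $M$ and $C$ is otherwise arbitrary. Put
$$\rho=(1-\gamma_{ii})(1-\gamma_{jj}),\qquad\Lambda=\ln|\mathrm{dom}(A\cup B)|,$$
$$\delta=1-\min\big(\gamma[A\cup C\to B'],\ \gamma[B\cup C\to A']\big).$$
In the setting of BK99's proofs, $C$ does not influence $A'$ or $B'$, so $\delta$ is exactly their quantity $1-\min[\gamma_{ij},\gamma_{ji}]$. The last section shows why these conventions are needed, and extends the proof to shared parents within a time slice.

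## Weak interaction

Everything rests on one lemma, about a variable $Y$ with two parents of different strengths.

**Lemma 2** *Let $K_w(y\mid u,v)$ be a conditional probability table, and let $T,U,V,W,Y$ be random variables with $P[y\mid t,u,v,w]=K_w(y\mid u,v)$. Suppose that, for every event $S$, changing $u$ alone alters $K_w(S\mid u,v)$ by at most $\alpha$, and changing $v$ alone alters it by at most $\delta$. Then*
$$I[Y;T\mid W]\le\alpha\,I[U;T\mid W]+\delta\ln|\mathrm{dom}\,T|.$$

**Proof** For distributions $p,q$ and $\lambda\ge1$, let $E_\lambda[p\|q]=\sum_x(p(x)-\lambda q(x))_+$, where $z_+=\max(z,0)$. Then
$$D[p\|q]=\int_1^\infty\left(\frac{E_\lambda[p\|q]}{\lambda}+\frac{E_\lambda[q\|p]}{\lambda^2}\right)d\lambda.\tag{2}$$
Indeed, a point with masses $a=p(x)$ and $b=q(x)$ contributes $\int_1^{a/b}(a/\lambda-b)\,d\lambda$ if $a>b$, and $\int_1^{b/a}(b/\lambda^2-a/\lambda)\,d\lambda$ if $a<b$. Either integral equals $a\ln(a/b)-a+b$, and the linear terms cancel in the sum.

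Fix $w$ and write $K=K_w$. Let $p,q$ be any distributions of $(U,V)$, with marginals $p_U,q_U$ and output distributions $pK,qK$. Let $S=\{y:pK(y)>\lambda\,qK(y)\}$, and set
$$f(u,v)=K(S\mid u,v),\qquad g(u)=\min_vf(u,v),\qquad c=\min_ug(u).$$
By hypothesis, $0\le f-g\le\delta$. Also $0\le g-c\le\alpha$, for if $c=f(u_0,v_0)$, then $g(u)\le f(u,v_0)\le c+\alpha$. Splitting $f=c+(g-c)+(f-g)$ gives
$$\begin{aligned}
E_\lambda[pK\|qK]&=\sum_{u,v}(p-\lambda q)f\\
&=c(1-\lambda)+\sum_u(p_U-\lambda q_U)(g-c)+\sum_{u,v}(p-\lambda q)(f-g)\\
&\le\alpha\,E_\lambda[p_U\|q_U]+\delta\,E_\lambda[p\|q].
\end{aligned}$$
The same bound holds with $p$ and $q$ exchanged, so (2) yields
$$D[pK\|qK]\le\alpha\,D[p_U\|q_U]+\delta\,D[p\|q].$$
Take $p=P[U,V\mid t,w]$ and $q=P[U,V\mid w]$, and average over $(t,w)$. The three divergences become $I[Y;T\mid W]$, $I[U;T\mid W]$ and $I[U,V;T\mid W]$, and the last is at most $\ln|\mathrm{dom}\,T|$. ∎

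We now apply the lemma once on each side.

**Theorem 3** *For any distribution of the current state,*
$$I[A';B'\mid M]\le\rho\,I[A;B\mid M]+\delta\Lambda.$$

**Proof** By (1), Lemma 2 applies with $Y=A'$, $U=A$, $V=(B,C)$, $W=M$ and $T=B'$:
$$I[A';B'\mid M]\le(1-\gamma_{ii})\,I[A;B'\mid M]+\delta\ln|\mathrm{dom}\,B|.$$
It also applies with $Y=B'$, $U=B$, $V=(A,C)$, $W=M$ and $T=A$, since $T$ is then part of $V$:
$$I[A;B'\mid M]\le(1-\gamma_{jj})\,I[A;B\mid M]+\delta\ln|\mathrm{dom}\,A|.$$
Substitute the second inequality into the first, and use $1-\gamma_{ii}\le1$. ∎

Thus at most a fraction $\rho$ of the old dependence survives a step, and at most $\delta\Lambda$ is added. For disjoint, decoupled groups we get $I[G_i';G_j']\le\delta\Lambda$, which is Theorem 5 of BK99 without its factor of 3.

## Conditional weak interaction

When the groups overlap, the projection error is conditioned on $M'$, whereas Theorem 3 conditions on $M$. We bridge the two as BK99 do, through their Lemma 6, for which we supply a proof.

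**Lemma 4** *For any random variables $W,X,Y,Z$,*
$$I[Y;Z\mid X]\le I[Y;Z\mid W]+H[W\mid X]+H[X\mid W].$$

**Proof** By the chain rule,
$$\begin{aligned}
I[Y;Z\mid X]&\le I[Y,W;Z\mid X]\le H[W\mid X]+I[Y;Z\mid X,W],\\
I[Y;Z\mid X,W]&\le I[Y,X;Z\mid W]\le I[Y;Z\mid W]+H[X\mid W].\qquad∎
\end{aligned}$$

**Theorem 5** *For any distribution of the current state,*
$$I[G_i';G_j'\mid M']\le\rho\,I[G_i;G_j\mid M]+\delta\Lambda+H[M\mid M']+H[M'\mid M].$$

**Proof** Apply Lemma 4 to $I[A';B'\mid M']$ with $W=M$, and then Theorem 3. ∎

For decoupled groups the first term vanishes, leaving Theorem 7 of BK99, again with constant 1. The two entropies are the price of letting the shared variables change.

## Sparse interaction

Suppose now that the siblings usually follow a *weak* transition model, but occasionally follow an arbitrary *strong* one. After a strong step, the algorithm *couples* them: it keeps $G_i\cup G_j$ inside one cluster for some time before separating them again.

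Let (1), $\rho$ and $\delta$ refer to the weak model. As in the proofs of BK99, we follow the distribution through the coupled period without conditioning on further evidence. Write
$$I_s=I[G_i^{(s)};G_j^{(s)}\mid M^{(s)}],\qquad h_s=H[M^{(s)}\mid M^{(s+1)}]+H[M^{(s+1)}\mid M^{(s)}].$$
The quantity $I_{t+1}$, computed before projection, is this pair's contribution to the projection error at time $t+1$. We can now prove the main theorem.

**Theorem 6** *Let $d\ge1$, and suppose that no strong interaction between $G_i$ and $G_j$ has occurred since time $t-d$, so that the $d$ transitions from time $t-d+1$ to time $t+1$ are weak.*

1. *If the groups were decoupled at time $t$, then*
$$I_{t+1}\le\delta\Lambda+h_t.$$
2. *If they were kept coupled during this period, then*
$$I_{t+1}\le\rho^d\Lambda+\sum_{k=0}^{d-1}\rho^k\,(\delta\Lambda+h_{t-k}).$$

**Proof** Theorem 5 gives
$$I_{s+1}\le\rho\,I_s+\delta\Lambda+h_s$$
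for each weak step. Part 1 is the case $s=t$ with $I_t=0$. In part 2, the intermediate projections preserve the marginal on $G_i\cup G_j$, and hence $I_s$. Iterate the recurrence $d$ times, and use $I_{t-d+1}\le\ln|\mathrm{dom}\,A|\le\Lambda$. ∎

Theorem 9 of BK99 is this statement with $3\delta$ in place of $\delta$ and, in part 1, with $\ln|\mathrm{dom}(G_i\cup G_j)|\ge\Lambda$ in place of $\Lambda$. It therefore follows. For disjoint groups $h_s=0$, and when $\rho<1$ we may sum the geometric series:
$$I_{t+1}\le\Lambda\left(\rho^d+\frac{\delta}{\gamma_{ii}+\gamma_{jj}-\gamma_{ii}\gamma_{jj}}\right).$$
This gives their Theorem 8.

## Discussion and conclusions

The coefficient 1 of $\delta\Lambda$ cannot be lowered. Let $M$ be empty, and let $A$ and $B$ be independent and uniform on $n$ values. Let each, independently, copy the other with probability $\delta$ and otherwise keep its value. Let $J$ indicate whether $A'$ and $B'$ come from the same variable. Then
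$$I[A';B']\ge I[A';B'\mid J]-\ln2=2\delta(1-\delta)\ln n-\ln2,$$
while $\delta\Lambda=2\delta\ln n$. The ratio tends to 1 as $n\to\infty$ and then $\delta\to0$.

We have made explicit three conventions that BK99 leave implicit. Their bounds are false if any one is simply dropped.

*Outside parents.* If $A'$ and $B'$ both copy a fair bit $C$, and $M$ is empty, then $\gamma_{ij}=\gamma_{ji}=1$ but $I[A';B']=\ln2$. Outside influences must therefore be excluded or counted. Our definition of $\delta$ counts them.

*Evidence.* Let $A$ and $B$ be independent fair bits, each flipping independently with probability $1/4$ per step. The bound in part 2 tends to zero with $d$. Yet observing $A^{(t)}\oplus B^{(t)}$ leaves a positive mutual information at time $t+1$ that does not depend on $d$. Part 1 is unaffected, since it starts from any decoupled belief state.

*Parents in the same time slice.* Let $A=(A_1,A_2)$ and $B=(B_1,B_2)$ consist of independent fair bits, let $M=0$, and let $M'$ be a fresh fair bit. Put $A'=(A_1,B_1\oplus M')$ and $B'=(B_1,A_1\oplus M')$, which violates (1). Then $\delta=0$ and $h_t=\ln2$, but $I[A';B'\mid M']=2\ln2$.

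In this last situation the theorem is restored by holding the shared parents fixed in the mixing rates. Suppose that the transition first draws some $L'\subseteq M'$, and then draws $A'$ and $B'$ independently given the current state and $L'$. Compute the rates with $L'$ fixed, minimizing over its value. The proof of Theorem 3 applies unchanged with $W=(M,L')$, and Lemma 4 gives
$$\begin{aligned}
I[A';B'\mid M']&\le I[A';B'\mid M,L']+H[M\mid M']+H[M'\mid M,L'],\\
I[A;B\mid M,L']&\le I[A;B\mid M]+H[L'\mid M].
\end{aligned}$$
Since $\rho\le1$ and $H[L'\mid M]+H[M'\mid M,L']=H[M'\mid M]$, Theorems 5 and 6 hold with the same right-hand sides.

In summary, the interaction bounds need no mediator, contraction states or emulating network, and Lemma 4 of BK99 can be bypassed altogether. A mixing rate limits how far the probability of each event can move, and identity (2) turns that limit directly into a bound on information.
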